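# On the Number of Affine Pieces Needed to Approximate Infinite-Horizon Value Functions with $\ell_1$ or $\ell_\infty$ Stage Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordiano, He, and De Schutter showed that an infinite-horizon value function with $\ell_1$ or $\ell_\infty$ stage cost can have infinitely many affine pieces. We determine how many pieces are needed to approximate it. Consider a stabilizable linear system with $n$ states, weights of full column rank, and polyhedral constraints with the origin in their interior. The worst-case number of pieces for accuracy $\varepsilon$ on a sublevel set has order $\log(1/\varepsilon)$ if $n=2$, and $\varepsilon^{-(n-2)/2}$ if $n\ge3$. For piecewise affine (PWA) systems whose equilibrium is interior to a stabilizable region, the same upper bound holds for the number of terms in a min–max representation. For $n\geq3$, the lower bound comes from single-input systems whose value function is smooth and nowhere affine on an open cone. Every smaller exponent is a lower bound on an open set of data. For $n\ge9$, an $\varepsilon$-optimal PWA controller can need order $\varepsilon^{-(n-8)/2}$ regions. In contrast, for linear systems, deep ReLU networks of size polylogarithmic in $1/\varepsilon$ approximate the value function and, in the unconstrained case, give stabilizing $\varepsilon$-optimal controllers.

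## I. Introduction

Optimal control of piecewise affine (PWA) systems often uses an $\ell_1$ or $\ell_\infty$ stage cost, because the finite-horizon value function is then PWA and can be computed by parametric linear programming [2], [3]. This structure motivates PWA approximations of the infinite-horizon solution in approximate dynamic programming [4], [5], and polyhedral approximations in explicit predictive control [6].

Cordiano, He, and De Schutter [1] observed that the structure can be lost in the limit. They distinguish two ways in which this might happen: the value function could be smooth, or it could have infinitely many affine pieces. They exhibit the second case in the plane, and they exclude both when the system is controllable in one step and the input weight is small. Their work leaves open whether the smooth case occurs. It also leaves open the question behind the learning-based schemes that motivate it: when the value function is not PWA, how large must an approximator be?

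General results give only partial answers. Without constraints the value function is a norm [7]. A norm can be approximated with $O(\varepsilon^{-(n-1)/2})$ pieces, and a Lipschitz convex function with $O(\varepsilon^{-n/2})$ pieces [8], [9]. The lower bounds in [10], [11] assume that the target has curvature. To our knowledge, no such bound was available for a fixed linear system with the present costs. Network size bounds for predictive control are given in [12], which counts regions, and in [13], where the bound is exponential in the state dimension. Unrolled gradient methods for quadratic costs are studied in [14].

We assume throughout that the weights have full column rank and that the origin is an equilibrium interior to a region with stabilizable dynamics. We prove the following:

- The smooth case occurs. We give a linear system with three states, one input, $Q=I_3$, and $R=1$ whose value function is a nonlinear rational function on an open cone (Proposition 1).
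- For linear systems, the worst-case number of pieces has order $\log(1/\varepsilon)$ if $n=2$ and $\varepsilon^{-(n-2)/2}$ if $n\ge3$. The upper bound extends to PWA systems in min–max form (Theorem 1). Thus the planar example of [1] is cheap to approximate, whereas higher dimensions bring a curse of dimensionality, even with one input.
- Every exponent below $(n-2)/2$ is a lower bound on an open set of controllable single-input problems, provided that $Q$ may have sufficiently many rows (Theorem 2).
- Near-optimal PWA controllers suffer from the same curse (Theorem 3). Deep networks avoid it in the exponent of $\varepsilon$, for value functions and for unconstrained linear feedback design (Theorem 4).

Our example builds on the representation of a parabola by iterated folding maps, used in [15] for networks and in [16] for mixed-integer relaxations; see also [17]. Chaotic optimal trajectories under strong discounting are known in economics [18], [19]. The upper bound combines the covering argument of [8], [9] with a conservation law along optimal trajectories.

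Section II states the problem and Section III presents the example. Section IV proves the bounds on the number of pieces, Section V treats controllers and networks, and Section VI concludes.

## II. Problem statement

As in [1], [2], the system is

$$x_{t+1}=A_ix_t+B_iu_t+f_i\quad\text{if }(x_t,u_t)\in\mathcal D_i,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $\mathcal D_1,\dots,\mathcal D_{n_d}$ are disjoint polyhedra. A polyhedron is a finite intersection of closed or open half-spaces. The dynamics need not be continuous. The stage cost is $g(x,u)=\|Qx\|_p+\|Ru\|_p$ with $p\in\{1,\infty\}$, and

$$J^\star_\infty(x_0)=\inf\Big\{\sum_{t=0}^\infty g(x_t,u_t):\ (1)\text{ holds and }(x_t,u_t)\in\textstyle\bigcup_i\mathcal D_i\ \ \forall t\Big\}.\tag{2}$$

We write $\mathcal X_C=\{x:J^\star_\infty(x)\le C\}$ for $C>0$.

**Assumption 1.** The origin is interior to $\mathcal D_1$, $f_1=0$, and $(A,B):=(A_1,B_1)$ is stabilizable.

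**Assumption 2.** The matrices $Q$ and $R$ have full column rank.

Let $V$ be the value function of the *unconstrained linear problem* with data $(A,B,Q,R)$. This is (2) with $n_d=1$ and $\mathcal D_1=\mathbb R^{n+m}$. The function $V$ is a norm and satisfies

$$V(x)=\min_u\ g(x,u)+V(Ax+Bu),\tag{3}$$

and the minimizers in (3) generate optimal trajectories; see [7]. We denote by $V_k$ the dynamic programming iterates of (3), starting from $V_0=0$.

**Definition 1.** A function on a polyhedron is PWA with $N$ pieces if its domain can be partitioned into $N$ polyhedra on each of which it is affine. We denote by $N(\varepsilon)$ the least number of pieces of a PWA function that is within $\varepsilon$ of $V$ on $\mathcal B:=[-1,1]^n$.

The approximant need not be convex or continuous. If $x$ and $x'$ lie in one of its pieces, then so does their midpoint. Since $V$ is homogeneous, this gives

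$$\Delta(x,x'):=V(x)+V(x')-V(x+x')\le4\varepsilon.\tag{4}$$

Our lower bounds come from sets of points that violate (4) pairwise.

Throughout, $\varepsilon\in(0,1/2)$ and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the problem data and on $C$, but not on $\varepsilon$. We set

$$\omega_2(\varepsilon)=\log(1/\varepsilon),\qquad\omega_n(\varepsilon)=\varepsilon^{-(n-2)/2}\quad(n\ge3).$$

Examples are stated for $p=1$. They also cover $p=\infty$, because $\|Qx\|_1=\|Q'x\|_\infty$ when the rows of $Q'$ are $\varsigma^\top Q$, with $\varsigma$ ranging over the sign vectors whose first entry is $1$. The same applies to $R$.

## III. Explicit example

Fix integers $d,h\ge1$, set $M=2h+1$, and let $\gamma\in(0,1)$. The state is $x=(s,z_0,\dots,z_d)$, so $n=d+2$. The input is scalar, and

$$s^+=\gamma s,\qquad z_i^+=\gamma z_{i+1}\ \ (0\le i<d),\qquad z_d^+=u-M\gamma z_1.\tag{5}$$

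The eigenvalues of $A$ are $0$, $\gamma$, and the $d$-th roots of $-M\gamma^d$. Hence $A$ is Schur stable if $M\gamma^d<1$.

For $-h\le j\le h$, let $r_j(x)=Mz_0-2js+(-1)^jz_d$. Define the weights by

$$\|Qx\|_1=\tfrac12|r_0(x)|+\sum_{j\ne0}|r_j(x)|+\sum_{i=1}^{d-1}\big(|z_i+s|+|z_i-s|\big),\qquad R=\tfrac12.\tag{6}$$

The forms $r_{-1},r_0,r_1$ determine $s,z_0,z_d$, so $Q$ has full column rank. Since $u=r_0(x^+)$, the total cost of a trajectory is

$$\|Qx_0\|_1+\sum_{t\ge1}G(x_t),\qquad G(x):=\sum_j|r_j(x)|+2\sum_{i=1}^{d-1}\max(|z_i|,|s|).\tag{7}$$

Finally, define

$$H(a,s)=\max_{|\alpha|\le1}\Big\{\alpha a+\frac{1-\alpha^2}{2}|s|\Big\}=\begin{cases}\dfrac{a^2+s^2}{2|s|}&\text{if }|a|<|s|,\\[2mm]|a|&\text{otherwise,}\end{cases}$$

and $\Phi(x)=\sum_{i=1}^d\gamma^{i-d}H(z_i,s)$.

**Proposition 1.** *Let $M=3$ and $\gamma^d=1/9$. If $|z_i|\le|s|$ for $2\le i\le d$, then*

$$V(x)=\|Qx\|_1+\Phi(x)+\frac{2(d-1)\gamma}{1-\gamma}|s|.\tag{8}$$

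Appendix A contains the proof. The optimal input sets one residual $r_j(x^+)$ to zero, which folds the interval $[-1,1]$ three times onto itself. The slopes $\pm3$ multiply curvature by $9$, and the factor $\gamma^d=1/9$ compensates exactly.

For $d=1$, formula (8) holds on all of $\mathbb R^3$. Taking $(r_1,r_{-1},r_0/2)$ as the state and $u/2$ as the input gives

$$A=\frac19\begin{bmatrix}-1&-2&6\\-2&-1&6\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}-2\\-2\\1\end{bmatrix},\qquad g(x,u)=\|x\|_1+|u|,$$

and

$$V(x)=\|x\|_1+\tfrac14H(4x_3-x_1-x_2,\ x_2-x_1).$$

In particular,

$$V(-1,1,\xi)=\tfrac94+\xi+\xi^2,\qquad0\le\xi\le\tfrac12.\tag{9}$$

**Remark 1.** The parabola is used in [1] to illustrate that limits of PWA functions can be smooth. By (9), dynamic programming itself can produce it. Near $(-1,1,1/4)$, the function $V$ is analytic and is affine on no open set.

**Remark 2.** One-step controllability does not prevent this behavior. Add an input $w\in\mathbb R^n$, with dynamics $x^+=Ax+Bu+w$ and cost $L\|w\|_1$, where $V\le L\|\cdot\|_1$. Then $V(x)\le g(x,u)+L\|w\|_1+V(x^+)$, so the value function is unchanged.

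## IV. Sharp bounds on the number of pieces

### A. Preliminary lemmas

Assumptions 1 and 2 hold throughout this subsection. The first lemma is standard; compare [5].

**Lemma 1.** *There are $c_0>0$ and $\rho\in(0,1)$ such that every optimal trajectory of the $k$-step linear problem satisfies $\|x_t\|\le c_0\rho^t\|x_0\|$ for $t<k$. Moreover, $0\le V(x)-V_k(x)\le c_0\rho^k\|x\|$.*

*Proof.* Choose $\Lambda>1$ with $V\le\Lambda\|Q\cdot\|_p$, and set $\rho=1-1/\Lambda$. For $j\ge1$ we have $\|Q\cdot\|_p\le V_j\le V$. Hence

$$V_{k-t-1}(x_{t+1})\le V_{k-t}(x_t)-\|Qx_t\|_p\le\rho V_{k-t}(x_t).$$

This gives $\|Qx_t\|_p\le\rho^tV(x_0)$ for $t<k$. The second claim follows from $V(x_0)\le V_k(x_0)+V(x_{k-1})$. $\square$

We call the subdifferential of a polyhedral convex function at a point the *pattern* of that point. Such a function has finitely many patterns.

**Lemma 2.** *Let $\phi$ be a proper polyhedral convex function, let $F$ be a finite convex function, and let*

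$$J(x)=\min_w\ \phi(x,w)+F(x^+),\qquad x^+=E_1x+E_2w+e.$$

*If $w$ is a minimizer at $x$ and $\lambda\in\partial J(x)$, then there is $\lambda^+\in\partial F(x^+)$ with*

$$(\lambda-E_1^\top\lambda^+,\ -E_2^\top\lambda^+)\in\partial\phi(x,w).\tag{10}$$

*If a second such tuple, marked by bars, has $\partial\phi(\bar x,\bar w)=\partial\phi(x,w)$, then*

$$\langle x-\bar x,\lambda-\bar\lambda\rangle=\langle x^+-\bar x^+,\lambda^+-\bar\lambda^+\rangle.\tag{11}$$

*Proof.* The vector $(\lambda,0)$ is a subgradient of the objective at $(x,w)$. The sum and chain rules [20, Thms. 23.8, 23.9] give (10).

If the patterns agree, each of the two vectors in (10) is a subgradient of $\phi$ at both points. Each therefore has inner product $\phi(x,w)-\phi(\bar x,\bar w)$ with $(x-\bar x,w-\bar w)$. Subtracting the two identities gives (11). $\square$

The next lemma is the main step of the upper bound. While the input is zero, only polynomially many pattern sequences can occur. As soon as the input is nonzero, the costate is confined to a hyperplane.

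**Lemma 3.** *Let $n\ge2$, let $\mathcal E\subset\mathbb R^n$ be a fixed bounded set, and let $1\le k=O(\log(1/\varepsilon))$. The pairs $(x,\lambda)$ with $x\in\mathcal E$ and $\lambda\in\partial V_k(x)$ can be split into $O(\omega_n(\varepsilon))$ classes such that, within each class,*

$$\langle x-x',\lambda-\lambda'\rangle\le\varepsilon.\tag{12}$$

*Proof.* The function $V_j$ is the support function of the polytope $K_j:=\partial V_j(0)\subseteq\partial V(0)$. The set $\partial V_j(x)$ is the face of $K_j$ on which $\langle x,\cdot\rangle$ is largest.

*Part 1: $n=2$.* Let $K_Q$ and $K_R$ be the subdifferentials of $\|Q\cdot\|_p$ and $\|R\cdot\|_p$ at zero. At the origin, condition (10) is also sufficient for $\lambda\in K_{j+1}$, so

$$K_{j+1}=K_Q+A^\top\big(K_j\cap\{\lambda:-B^\top\lambda\in K_R\}\big).$$

In the plane, intersection with a half-plane adds at most one vertex, and a linear map adds none. Adding $K_Q$ adds at most the number of vertices of $K_Q$. Thus $K_k$ has $O(k)$ faces. Classify the pairs by the face $\partial V_k(x)$. Within each class, the left side of (12) is zero.

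*Part 2: $n\ge3$.* Using Lemma 2 with $\phi=g$, extend each pair $(x_0,\lambda_0)=(x,\lambda)$ to an optimal trajectory with costates $\lambda_t\in\partial V_{k-t}(x_t)$. Note that $u_{k-1}=0$ and $\lambda_k=0$. Let $\tau$ be the first time with $u_\tau\ne0$, and put $\tau=k-1$ if there is none. Group the pairs by $\tau$ and by the patterns $\partial g(x_t,u_t)$ for $t\le\tau$.

For $t\le\tau$ we have $x_t=A^tx$. These patterns are therefore determined by the pattern of $\|R\cdot\|_p$ at $u_\tau$ and by the signs of $O(\tau+1)$ linear forms in $x$. Counting the faces of a hyperplane arrangement gives $O((\tau+1)^n)$ groups for each $\tau$. Within a group, (11) yields

$$\langle x-x',\lambda-\lambda'\rangle=\langle x_{\tau+1}-x'_{\tau+1},\lambda_{\tau+1}-\lambda'_{\tau+1}\rangle.\tag{13}$$

This is zero if $\tau=k-1$.

Now fix a group with $\tau<k-1$, and let $\bar u\ne0$ be the input $u_\tau$ of one member. By (10), every member has $-B^\top\lambda_{\tau+1}\in\partial\|R\cdot\|_p(\bar u)$. Hence

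$$\langle B\bar u,\lambda_{\tau+1}\rangle=-\|R\bar u\|_p\ne0.$$

So all these costates lie in one affine hyperplane $\Pi$.

Let $y$ be the orthogonal projection of $x_{\tau+1}$ onto the direction space of $\Pi$. Then $\lambda_{\tau+1}$ maximizes $\langle y,\cdot\rangle$ over $K_{k-\tau-1}\cap\Pi$. By Lemma 1, $\|y\|\le c_1\rho^\tau$ for a constant $c_1>0$. The members with $y=0$ form one class, on which (13) vanishes.

For the other members, let $\nu=y/\|y\|$. Take a sphere in $\Pi$ of radius $1+\operatorname{diam}\partial V(0)$, centered at a point of $K_{k-\tau-1}\cap\Pi$. The ray from $\lambda_{\tau+1}$ in direction $\nu$ meets this sphere at $\xi=\lambda_{\tau+1}+\theta\nu$, with $\theta\ge1$. For two members, set

$$a=\langle\nu,\lambda_{\tau+1}-\lambda'_{\tau+1}\rangle\ge0,\qquad a'=\langle\nu',\lambda'_{\tau+1}-\lambda_{\tau+1}\rangle\ge0.$$

The inequality $\|v+w\|^2\ge4\langle v,w\rangle$ gives

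$$\|\xi-\xi'\|^2\ge4(\theta a+\theta'a')\ge a+a'.$$

The right side of (13) equals $\|y\|a+\|y'\|a'$, so it is at most $c_1\rho^\tau\|\xi-\xi'\|^2$.

The sphere has dimension $n-2$. It can be split into $O(1+(\rho^\tau/\varepsilon)^{(n-2)/2})$ sets of squared diameter at most $\varepsilon/(c_1\rho^\tau)$. Subdividing the group according to the set containing $\xi$ ensures (12). The total number of classes is at most a constant times

$$\sum_{\tau<k}(\tau+1)^n\Big(1+(\rho^\tau/\varepsilon)^{(n-2)/2}\Big)=O\big(k^{n+1}+\varepsilon^{-(n-2)/2}\big)=O(\omega_n(\varepsilon)).\qquad\square$$

The last lemma reduces (2) to finitely many convex problems. It uses the entry-time argument of [21] and [1, Prop. 2].

Given a horizon $T$, a closed box $\mathcal E$, and a mode sequence $\sigma\in\{1,\dots,n_d\}^T$, write $w=(u_0,\dots,u_{T-1})$. With the modes fixed, the states are affine in $(x_0,w)$. Let $\mathcal Z_\sigma$ be the bounded polyhedron of pairs $(x_0,w)$ satisfying

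$$(x_t,u_t)\in\mathcal D_{\sigma_t}\ \ (t<T),\qquad x_T\in\mathcal E,\qquad\sum_{t<T}g(x_t,u_t)\le C+1.$$

We discard the sequences for which $\mathcal Z_\sigma$ is empty. Let $\mathcal P_\sigma$ be the projection of $\mathcal Z_\sigma$ onto $x_0$, and define

$$J_\sigma(x_0)=\min\Big\{\sum_{t<T}g(x_t,u_t)+V(x_T):(x_0,w)\in\overline{\mathcal Z}_\sigma\Big\}.\tag{14}$$

**Lemma 4.** *We have $J^\star_\infty=V$ near the origin. For every $C$, there are $T$ and $\mathcal E$ such that*

$$J^\star_\infty(x)=\min_{\sigma:\,x\in\mathcal P_\sigma}J_\sigma(x),\qquad\forall x\in\mathcal X_C.$$

*Proof.* Choose $\delta>0$ such that $g(x,u)<\delta$ implies $(x,u)\in\mathcal D_1$. Problem (2) and the unconstrained linear problem then have the same trajectories of cost below $\delta$. Hence $J^\star_\infty=V$ on $\{V<\delta\}$.

Choose a box $\mathcal E$ and $\delta'>0$ with $\{V<\delta'\}\subseteq\mathcal E\subseteq\{V<\delta\}$, and take $T>\Lambda(C+1)/\delta'$. A trajectory of cost at most $C+1$ enters $\{V<\delta'\}$ before time $T$. Replace its tail by an optimal trajectory of the linear problem. This preserves feasibility, does not increase the cost, and gives $x_T\in\mathcal E$. This proves "$\ge$".

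Conversely, every point of $\mathcal Z_\sigma$ extends to a feasible trajectory whose cost is the objective in (14). The half-open segment from a point of $\mathcal Z_\sigma$ to a point of its closure lies in $\mathcal Z_\sigma$. So, for $x\in\mathcal P_\sigma$, taking the closure in (14) does not change the infimum. This proves "$\le$". $\square$

### B. Main result

**Theorem 1.** *Let $n\ge2$ and $p\in\{1,\infty\}$.*

1. *Let Assumptions 1 and 2 hold, fix $C$, and take the polyhedra $\mathcal P_\sigma$ of Lemma 4, which do not depend on $\varepsilon$. There are max-affine functions $\hat J_\sigma$, with $O(\omega_n(\varepsilon))$ affine terms in total, such that*
$$\Big|J^\star_\infty(x)-\min_{\sigma:\,x\in\mathcal P_\sigma}\hat J_\sigma(x)\Big|\le\varepsilon,\qquad\forall x\in\mathcal X_C.\tag{15}$$
*If $n_d=1$, the approximant is a single convex PWA function with $O(\omega_n(\varepsilon))$ pieces. In particular, $N(\varepsilon)=O(\omega_n(\varepsilon))$.*
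2. *There is an unconstrained linear problem, satisfying Assumption 2 and with $A$ Schur stable, for which $N(\varepsilon)=\Omega(\omega_n(\varepsilon))$. For $n\ge3$, it has a single input.*

*Proof. Part 1: upper bound.* Fix $\sigma$, and let $\tilde J$ be defined by (14) with $V_k$ in place of $V$. By Lemma 1, some $k=O(\log(1/\varepsilon))$ gives $0\le J_\sigma-\tilde J\le\varepsilon$ on $\mathcal P_\sigma$. The function $\tilde J$ is polyhedral and convex, so it has a subgradient at every point of $\mathcal P_\sigma$.

Apply Lemma 2 with $F=V_k$, and with $\phi$ equal to the $T$-step cost on $\overline{\mathcal Z}_\sigma$ and $+\infty$ elsewhere. For each $x\in\mathcal P_\sigma$, choose a minimizer $w$, a subgradient $\lambda\in\partial\tilde J(x)$, and a corresponding $\lambda^+\in\partial V_k(x_T)$.

Classify the points $x$ by the pattern $\partial\phi(x,w)$ and by the class of $(x_T,\lambda^+)$ in Lemma 3. Since $\phi$ does not depend on $\varepsilon$, there are $O(\omega_n(\varepsilon))$ classes.

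From each class pick one point $x'$, with its subgradient $\lambda'$, and set $\ell(x)=\tilde J(x')+\langle\lambda',x-x'\rangle$. Then $\ell\le\tilde J$ everywhere. For $x$ in the same class, the subgradient inequality at $x$, together with (11) and (12), gives

$$\tilde J(x)-\ell(x)\le\langle\lambda-\lambda',x-x'\rangle\le\varepsilon.$$

The maximum $\hat J_\sigma$ of these affine functions is therefore within $2\varepsilon$ of $J_\sigma$ on $\mathcal P_\sigma$. Halving $\varepsilon$ and applying Lemma 4 proves (15).

*Part 2: lower bound.* For $n\ge3$, use Proposition 1 with $d=n-2$. On the cube

$$s=1,\qquad z_0=0,\qquad z=(z_1,\dots,z_d)\in[-1,1]^d,$$

the function $V-\frac12\|z\|^2$ is convex. Hence $\Delta(x,x')\ge\frac14\|z-z'\|^2$. A grid of spacing $5\sqrt\varepsilon$ has $\Omega(\varepsilon^{-d/2})$ points, and any two of them violate (4).

For $n=2$, use a system from the family in [1, Sec. III]:

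$$A=\tfrac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=Q=I_2,\qquad R=4I_2.$$

The zero-input cost is the norm

$$V^0(x)=\sum_{j\ge0}2^{-j}\big(|x_1+jx_2|+|x_2|\big)\le4\|x\|_1.$$

Thus $V^0(x)\le g(x,u)+V^0(Ax+u)$ for all $u$, and so $V=V^0$.

For $k\geq1$, consider the points $x^i=(2i+1,-2)/(2k+1)$, $0\le i\le k$. If $i<j$, the form $x_1+jx_2$ has opposite signs at $x^i$ and $x^j$, with modulus at least $1/(2k+1)$. Hence $\Delta(x^i,x^j)\ge2^{1-k}/(2k+1)$. For small $\varepsilon$, this exceeds $4\varepsilon$ for some $k=\Omega(\log(1/\varepsilon))$. $\square$

**Remark 3.** By Lemma 4 and homogeneity, the lower bound holds on every cube around the origin for every problem (2) that has this linear system as its first mode and these weights. Also, the grid argument and the upper bound show that the Hessian of $V$ has rank at most $n-2$ on any open set where $V$ is $C^2$. Three states are therefore the minimum for an example like (9).

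### C. Persistence under perturbations

The closed form (8) relies on the exact relation $9\gamma^d=1$. The large number of pieces does not require such a coincidence.

**Theorem 2.** *Let $n\ge3$, $p\in\{1,\infty\}$, and $\beta<(n-2)/2$. For some $n_Q$, there is a nonempty open set of data*

$$(A,B,Q,R)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^{n_Q\times n}\times\mathbb R$$

*on which $A$ is Schur stable, $(A,B)$ is controllable, Assumption 2 holds, and $N(\varepsilon)=\Omega(\varepsilon^{-\beta})$.*

*Proof.* As nominal data, take (5)–(6) with

$$d=n-2,\qquad M=16b+3,\qquad\gamma^d=1/(4M^2),$$

where $b$ is a large integer. Let $\mathcal I=\{2,4,\dots,2b\}$. We prove the bound for all data near the nominal data. This suffices because controllable pairs are open and dense.

*Part 1: the future cost has a small slope.* The function

$$W(x):=V(x)-\|Qx\|_p=\min_u\ |Ru|+V(Ax+Bu)$$

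is a seminorm. For the nominal data, start at $x_0=B$ and choose the inputs so that $z_d^+=0$ at every step. By (7), for large $b$,

$$W(B)\le2\sum_{t=1}^{d-1}\gamma^t+M^2\gamma^d<\tfrac12.$$

This input sequence has finite support and $A$ is Schur stable, so its cost is continuous in the data. Hence $W(B)<1/2$ for all nearby data.

*Part 2: the local form of the state cost.* Fix $\frac14\le\theta_1<\dots<\theta_d\le\frac12$. For $j\in\mathcal I$, let

$$\mathcal S_j=\{x:\ s=1,\ \ |z_l|\le\theta_l\ (1\le l\le d),\ \ r_j(x)=0\}.$$

On $\mathcal S_j$, for $i\ne j$, the residual $r_i=2(j-i)+((-1)^i-(-1)^j)z_d$ has the sign of $j-i$ and modulus at least $1$. The forms $z_l\pm s$ do not vanish there either. Near $\mathcal S_j$, the nominal state cost is therefore $\ell_j(x)+|r_j(x)|$, with $\ell_j$ linear.

For nearby data, on a fixed neighborhood of $\mathcal S_j$,

$$\|Qx\|_p=\tilde\ell_j(x)+|\tilde r_j(x)|,$$

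where the linear forms $\tilde\ell_j,\tilde r_j$ depend continuously on $Q$. For $p=1$, this holds because the other rows keep their signs. For $p=\infty$, exactly two signed rows attain the nominal maximum on $\mathcal S_j$, and we take the half-sum and half-difference of their perturbations.

Define $\tilde{\mathcal S}_j$ with $\tilde r_j$ in place of $r_j$. Solving $\tilde r_j=0$ for $z_0$ shows that $\tilde{\mathcal S}_j$ is uniformly close to $\mathcal S_j$.

*Part 3: every transition is optimal.* Let $i,j\in\mathcal I$ and $y\in\tilde{\mathcal S}_j$. Consider the following square linear system in $(x,u)$:

$$Ax+Bu=y,\qquad\tilde r_i(x)=0.$$

For the nominal data it has a unique solution, with

$$s=1/\gamma,\qquad z_{l+1}/s=z_l(y)\ \ (0\le l<d),\qquad u=r_0(y)\ge1.$$

Here $|z_0(y)|\le(4b+\frac12)/M<\theta_1$, and $|z_l(y)|\le\theta_l<\theta_{l+1}$ for $1\le l<d$. These inequalities are strict and the sets are compact. For all nearby data, the solution therefore satisfies $u>0$, $0<s\le2/\gamma$, and $x\in s\tilde{\mathcal S}_i$.

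Replacing $u$ by $u+v$, with $v$ small, changes $|Ru|+V(Ax+Bu)$ by at least

$$\big(R+\tilde\ell_j(B)\big)v+\big(|\tilde r_j(B)|-W(B)\big)|v|.\tag{16}$$

For the nominal data, $|r_j(B)|=1$ and

$$R+\ell_j(B)=\sum_{l=-h}^{j-1}(-1)^l-\sum_{l=j+1}^h(-1)^l=0.$$

Indeed, both sums vanish if $h+j$ is even, and both equal $(-1)^h$ otherwise. Together with Part 1, this makes (16) nonnegative for nearby data. By convexity, $u$ is a minimizer in (3).

*Part 4: counting.* Take any word $(j_0,\dots,j_{k-1})\in\mathcal I^k$. Start from a point of $\tilde{\mathcal S}_{j_{k-1}}$, apply Part 3 backward, and rescale. This gives the first $k$ states of an optimal trajectory, with

$$x_t\in s_t\tilde{\mathcal S}_{j_t},\qquad s_0=1,\qquad s_t\ge(\gamma/2)^t.$$

In particular, $x_0\in\mathcal B$.

Let $D(x,x')=\|Qx\|_p+\|Qx'\|_p-\|Q(x+x')\|_p$. For $i<j$ in $\mathcal I$, we have $r_{i+1}\le-1$ on $\mathcal S_i$ and $r_{i+1}\ge1$ on $\mathcal S_j$. Thus $D\ge2$ on $\mathcal S_i\times\mathcal S_j$ for the nominal data, and $D\ge1$ on $\tilde{\mathcal S}_i\times\tilde{\mathcal S}_j$ for nearby data. The triangle inequality gives $D(sx,s'x')\ge\min(s,s')D(x,x')$ for $s,s'>0$.

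The sum of two optimal trajectories is a feasible trajectory from $x_0+x_0'$. For two different words, it follows that

$$\Delta(x_0,x_0')\ge\sum_{t<k}D(x_t,x_t')\ge(\gamma/2)^k.$$

By (4), $N(\varepsilon)\ge b^k$ whenever $4\varepsilon<(\gamma/2)^k$. This is a power law with exponent $\log b/\log(2/\gamma)$. The exponent tends to $d/2$ as $b\to\infty$, so it exceeds $\beta$ for large $b$. $\square$

## V. Controllers and neural networks

A complicated value function need not imply a complicated controller. The optimal input in the example of [1] is zero, and the input used in Proposition 1 is also simple. However, a few additional states force the controller to compute $\Phi$.

**Theorem 3.** *Let $n\ge9$ and $p\in\{1,\infty\}$. There is an unconstrained linear problem with $n$ states and five inputs, satisfying Assumptions 1 and 2, with the following properties.*

1. *On a cube of dimension $n-8$, one component of every optimal policy equals a strongly convex quadratic function.*
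2. *Suppose that a feedback law is PWA on $\mathcal B$ and has closed-loop cost at most $V(x)+\varepsilon$ from every $x\in\mathcal B$. Then it has $\Omega(\varepsilon^{-(n-8)/2})$ pieces.*

The proof is in Appendix B.

These lower bounds apply to representations that list their pieces. Deep networks can be much smaller. By a ReLU network we mean an acyclic circuit of units $\max(0,\text{affine})$ with affine outputs. Its size is the number of nonzero weights and biases.

**Theorem 4.** *There is an absolute constant $a$, independent of the dimensions and the data, such that the following hold under Assumptions 1 and 2.*

1. *The functions $\hat J_\sigma$ in (15) can instead be chosen as ReLU networks of size $O(\log^a(1/\varepsilon))$. If $n_d=1$, one network suffices.*
2. *For the unconstrained linear problem, some ReLU network of size $O(\log^a(1/\varepsilon))$ is a globally exponentially stabilizing feedback with cost at most $(1+\varepsilon)V(x)$ from every $x\in\mathbb R^n$.*

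The proof, in Appendix C, combines Lemmas 1 and 4 with known tools: polynomial-time convex quadratic programming [22], simulation of algorithms by circuits [23], and the use of digit extraction and medians in network approximation [24].

**Remark 4.** The architecture matters. On the segment in (9), any $\varepsilon$-approximant has $\Omega(\varepsilon^{-1/2})$ pieces. Along a line, a network with $U$ units and $L$ hidden layers has at most $(U+1)^L$ pieces. For fixed $L$, it therefore needs $\Omega(\varepsilon^{-1/(2L)})$ units. In an input-convex ReLU network, each unit acts on a convex function and creates at most two new breakpoints on a line. Such a network needs $\Omega(\varepsilon^{-1/2})$ units at any depth, although $V$ is convex.

## VI. Conclusions

For linear systems satisfying Assumptions 1 and 2, we have determined the worst-case number of pieces needed to approximate the infinite-horizon value function. It is logarithmic in the plane and of order $\varepsilon^{-(n-2)/2}$ from three states on, where the value function can be smooth and curved on an open set. Lower bounds with nearly the same exponent hold on open sets of data, and an exponent of $(n-8)/2$ holds for controllers. Deep networks of polylogarithmic size exist, although we make no claim about finding them by training.

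For $n_d>1$, our upper bound counts affine terms in (15), and the size of the smallest non-overlapping partition remains open. So do the exact exponent for controllers and the case where the origin lies on the boundary of a region.

## Appendix

### A. Proof of Proposition 1

**Lemma 5.** *For all $a,b,s\in\mathbb R$,*

$$|3a+b|+|3a-2s-b|+|3a+2s-b|+H(b,s)\ge9H(a,s).$$

*For each $(a,s)$, equality holds at some $b$ with $|b|\le|s|$.*

*Proof.* For $s=0$, the inequality follows by continuity from the case $s\ne0$, and $b=0$ gives equality. By homogeneity and symmetry, we may thus assume $s=1$ and $a\ge0$. Put $\alpha=\min(a,1)$ and

$$(\eta_0,\eta_1,\zeta)=\begin{cases}(3\alpha,\,-1,\,-3\alpha)&\text{if }\alpha\le1/3,\\(1,\,3\alpha-2,\,3\alpha-2)&\text{if }\alpha>1/3.\end{cases}$$

All three numbers lie in $[-1,1]$. The left side is therefore at least

$$\eta_0(3a+b)+\eta_1(3a-2-b)+(3a+2-b)+\zeta b+\tfrac12(1-\zeta^2).$$

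In both cases, this expands to $9\alpha a+\frac92(1-\alpha^2)=9H(a,1)$. At $b=\zeta$, each of the four estimates is an equality. $\square$

From (5), the homogeneity of $H$, and $\gamma^{-d}=9$, we obtain

$$\Phi(x)-\Phi(x^+)=9H(z_0^+,s^+)-H(z_d^+,s^+)\le\sum_j|r_j(x^+)|,\tag{17}$$

where the inequality is Lemma 5. A trajectory of finite cost tends to zero, so summing (17) gives

$$\sum_{t\ge1}\sum_j|r_j(x_t)|\ge\Phi(x_0).\tag{18}$$

The remaining terms of $G(x_t)$ sum to at least $2(d-1)\gamma^t|s_0|$. By (7), this proves "$\ge$" in (8).

Conversely, the input can assign any value to $z_d^+$. By Lemma 5, we can achieve equality in (17) with $|z_d^+|\le|s^+|$ at every step. Under the hypothesis on $x_0$, we then have $|z_i|\le|s|$ for $1\le i\le d$ at all times $t\ge1$. The trajectory tends to zero, and all the bounds above are attained. $\square$

### B. Proof of Theorem 3

Take the system of Proposition 1 with $d=n-8$, and let $\kappa=9d$. Add six states $v_{-1},v_0,v_1,e,y_1,y_2$ and four inputs $\hat v_{-1},\hat v_0,\hat v_1,w$, with

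$$v_j^+=\hat v_j-\kappa s^+,\qquad e^+=e+w-\sum_jv_j^+,\qquad y_1^+=0,\qquad y_2^+=y_1-w.$$

Add to the stage cost

$$\sum_j\Big(\max(|r_j|,|v_j|)+|v_j-\kappa s|+|\hat v_j|\Big)+\max(|e|,\kappa|s|)+|y_1|+\tfrac32|y_2|+|w|.$$

Since $2\max(|a|,|b|)=|a+b|+|a-b|$, this is an $\ell_1$ stage cost, and Assumption 2 holds. The feedback $u=0$, $\hat v_j=0$, $w=-e$ is stabilizing. The state $e$ acts as a stock, which can be filled at a reward in the first step and consumed for free up to the size of the future residuals.

Consider the initial states

$$s=1,\quad z_0=0,\quad(z_1,\dots,z_d)\in[-1,1]^d,\quad v_j=e=y_2=0,\quad y_1=\kappa,\tag{19}$$

and write $\Phi_0=\Phi(x_0)\in[0,\kappa]$. For a trajectory of finite cost, we bound four groups of terms. Together they contain every term except the added state costs at time zero, which do not depend on the inputs.

1. The original terms sum to at least the right side of (8).
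2. For $t\ge0$, we have $|\hat v_{j,t}|+|v_{j,t+1}-\kappa s_{t+1}|\ge2\kappa\gamma^{t+1}$ and $\max(|e_{t+1}|,\kappa s_{t+1})\ge\kappa\gamma^{t+1}$. Also $y_{1,t+1}=0$.
3. Since $e_t\to0$, we have $\sum_{t\ge1}\sum_jv_{j,t}=\sum_{t\ge0}w_t$. With (18), this gives
$$\sum_{t\ge1}\sum_j\max(|r_j(x_t)|,|v_{j,t}|)\ge\max(\Phi_0,w_0)-\sum_{t\ge1}|w_t|.$$
4. Since $y_{2,1}=\kappa-w_0$,
$$\sum_{t\ge0}\big(|w_t|+\tfrac32|y_{2,t+1}|\big)\ge\tfrac32\kappa-\tfrac12w_0+\sum_{t\ge1}|w_t|.$$

Note that $\max(\Phi_0,w_0)-\frac12w_0=\frac12\Phi_0+\frac12|w_0-\Phi_0|$. The cost is therefore at least

$$c(x_0)+\tfrac12|w_0-\Phi_0|,$$

where $c(x_0)$ does not depend on the inputs.

Now choose $u_t$ as in Appendix A, set $w_0=\Phi_0$, and for $t\ge1$ set $w_t=0$ and $v_{j,t}=|r_j(x_t)|$. For $t\ge1$, this gives $|v_{j,t}|\le6s_t\le\kappa s_t$ and $e_t=\Phi(x_t)\in[0,\kappa s_t]$. All four bounds are attained, so $c(x_0)=V(x_0)$.

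Hence every trajectory from (19) costs at least $V(x_0)+\frac12|w_0-\Phi(x_0)|$. By homogeneity, the same holds on the cube obtained by dividing (19) by $\kappa$. This cube lies in $\mathcal B$, and $\Phi$ is a strongly convex quadratic on it. This proves the first claim.

The $w$-component of an $\varepsilon$-optimal feedback is within $2\varepsilon$ of $\Phi$ on this cube. The midpoint and grid argument of Theorem 1 then gives $\Omega(\varepsilon^{-d/2})$ pieces. $\square$

### C. Proof of Theorem 4

**Lemma 6.** *Let $F:[0,\frac12]^n\to\mathbb R^q$ and $b\ge1$. Suppose that a Boolean circuit of size $S$ maps the binary digits of each $y\in2^{-b}\mathbb Z^n\cap[0,1)^n$ to the fixed-point digits of a vector $\hat F(y)$. Suppose also that $\|\hat F(y)-F(x)\|_\infty\le\varepsilon$ whenever $\|x-y\|_\infty\le2^{-b}$. Then a ReLU network of size $O(S+b^2)$ approximates $F$ within $\varepsilon$.*

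*Proof.* Consider the $2n+1$ shifted points

$$x+\frac{l\,2^{-b}}{2n+1}(1,\dots,1),\qquad0\le l\le2n,$$

and let $\eta=2^{-b}/(4n+2)$. Each coordinate is at distance less than $\eta$ from $2^{-b}\mathbb Z$ for at most one $l$. So at least $n+1$ shifts are *good*, meaning that they have no such coordinate.

Let $\chi(t)=\max(0,t/\eta)-\max(0,t/\eta-1)$. For a coordinate $\xi$ of a good shift, the first $b$ binary digits are exactly

$$e_i=\chi\Big(\xi-\sum_{j<i}e_j2^{-j}-2^{-i}\Big).$$

A NAND gate is $1-\max(0,e+e'-1)$, and a fixed-point number in two's complement is linear in its digits. One copy of the circuit per shift thus gives $2n+1$ outputs, of which at least $n+1$ are within $\varepsilon$ of $F(x)$. Their coordinatewise median has the same accuracy. It is computed by a fixed number of pairwise minima and maxima. $\square$

We use two published facts. Rational linear programs and convex quadratic programs can be solved in time polynomial in their bit length [22]. Polynomial-time algorithms have Boolean circuits of polynomial size [23, Thm. 6.6]. After an affine rescaling, Lemma 6 applies on any fixed box.

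*Proof of 1).* By Hoffman's error bound [25], the fibers of the polytope $\overline{\mathcal Z}_\sigma$ are Lipschitz in $x_0$ in the Hausdorff distance. Hence $J_\sigma$ is $L$-Lipschitz on its domain, for some $L$, with respect to $\|\cdot\|_\infty$. The function

$$F(x)=\min_{(x_0,w)\in\overline{\mathcal Z}_\sigma}\ \sum_{t<T}g(x_t,u_t)+V(x_T)+L\|x-x_0\|_\infty$$

is an $L$-Lipschitz extension of $J_\sigma$ to $\mathbb R^n$.

Replace $V$ by $V_k$, with $k=O(\log(1/\varepsilon))$ as in Lemma 1. As unknowns, use convex weights on the vertices of $\overline{\mathcal Z}_\sigma$ and the $k$ additional inputs. Since $R$ has full column rank, these inputs can be restricted to a box whose side is an integer independent of $k$. The feasible set is now rational.

The objective is a sum of $O(k)$ polyhedral norms of affine functions of $x$ and the unknowns, with coefficients of modulus $2^{O(k)}$. Rounding the coefficients and $x$ to $O(\log(1/\varepsilon))$ binary places changes the objective by at most $\varepsilon$, uniformly on the feasible set.

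Thus $F(x)$ is within $O(\varepsilon)$ of the value of a rational linear program of bit length $O(\log^3(1/\varepsilon))$. Hard-wire the rounded coefficients into a circuit that solves this program. Lemmas 6 and 4 then give the claim after rescaling $\varepsilon$. The exponent of the logarithm depends only on the algorithm.

*Proof of 2).* We may assume that $\varepsilon$ is a small power of two. Let $\psi(x,u)=g(x,u)+V(Ax+Bu)$, which is Lipschitz, and define

$$F(x)=\arg\min_u\ \psi(x,u)+\varepsilon\|u\|^2.$$

On $\mathcal B$, the function $F$ is bounded independently of $\varepsilon$, and $\psi(x,F(x))\le V(x)+O(\varepsilon)$. By strong convexity, any $u$ whose objective value is within $O(\varepsilon^3)$ of the minimum lies within $O(\varepsilon)$ of $F(x)$.

Truncate the horizon and round as in the proof of 1), now with accuracy $\varepsilon^3$. This gives a rational convex quadratic program of bit length $O(\log^3(1/\varepsilon))$. The first input of any of its minimizers is within $O(\varepsilon)$ of $F(x)$. Lemma 6 gives a network $\mu_1$ with

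$$\psi(x,\mu_1(x))\le V(x)+O(\varepsilon),\qquad\forall x\in\mathcal B.$$

Multiply every bias of $\mu_1$ by $\|x\|_\infty$, which a network of fixed size computes. The result is a ReLU network $\mu$ with $\mu(0)=0$ and $\mu(x)=\|x\|_\infty\,\mu_1(x/\|x\|_\infty)$ for $x\ne0$. Since $Q$ has full column rank, there is a constant $c$ such that

$$(1-c\varepsilon)\,g(x,\mu(x))+V(Ax+B\mu(x))\le V(x),\qquad\forall x\in\mathbb R^n.$$

Summing along the closed loop bounds the cost by $V(x)/(1-c\varepsilon)$. Since $g(x,u)\ge V(x)/\Lambda$, the norm $V$ decreases geometrically. Rescaling $\varepsilon$ completes the proof. $\square$
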